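# The Worst-Case Error of Sorted Quasi-Monte Carlo Simulation of Markov Chains over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Summary.** Lécot and Tuffin simulate $L$ paths of a Markov chain on the integers with two-dimensional nets, sorting the paths before each transition. If the transition distribution functions have variation at most one in the starting state, they bound the star discrepancy accumulated in $n$ steps by $O(nL^{-1/2})$. For the same method and hypothesis we prove the bound $O(n^{3/4}L^{-1/2}(\log L)^{1/4})$, and we remove the logarithm for stochastically monotone chains. Examples, which depend on $n$, $L$ and the points, show that the order $n^{3/4}L^{-1/2}$ cannot be improved for $2\le n\le L^{2/3}$, whatever deterministic points are used. When the transition matrix may depend on time, we also determine the exact logarithmic factor. A variance bound for scrambled nets follows from the same analysis.

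**Key words:** Markov Chains, Quasi-Monte Carlo, Discrepancy, Evolving Sets

## 1 Introduction

This paper is concerned with the accumulation of error in the quasi-Monte Carlo (QMC) simulation of a Markov chain. We ask how many paths are needed to follow the distribution of the chain for $n$ steps.

We begin with some notation. The state space $E$ is a finite or infinite interval of $\mathbb Z$. The chain has initial distribution $\mu$ and transition matrices $P_m=(p_m(i,j))$, so its distribution at time $n$ is $\mu_n=\mu P_0\cdots P_{n-1}$. It is *homogeneous* if $P_m$ does not depend on $m$. Let $s_k$ be the indicator of $\{i\in E:i<k\}$, let $E':=\{i\in E:i+1\in E\}$, and let
$$V(u):=\sum_{i\in E'}|u(i+1)-u(i)|$$
be the variation of a sequence $u$. Our hypothesis is that of Lécot and Tuffin [LT04], imposed at each step:
$$V(P_ms_k)\le 1\quad\text{for all } m \text{ and all } k\in E. \tag{1}$$
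A stochastic matrix $P$ is *monotone* if every $Ps_k$ is nonincreasing. Chains with monotone matrices satisfy (1).

An *elementary interval* in base $b\ge2$ is a product of two subintervals of $[0,1)$, each of the form $[ab^{-r},(a+1)b^{-r})$ with integers $a,r\ge0$. For $0\le t\le q$, a *$(t,q,2)$-net* is a set of $L=b^q$ points with exactly $b^t$ points in each elementary interval of area
$$h:=b^{t-q}=b^t/L;$$
see [Nie92]. If $I$ is a family of $L$ states with empirical distribution $\nu$, its *star discrepancy* with respect to a distribution $\lambda$ is $D^\star(I,\lambda):=\sup_{k\in E}|\nu s_k-\lambda s_k|$.

The method of [LT04], recalled in Section 2, produces a family $I^n$ of $L$ states at time $n$. The main result of that paper is that, for homogeneous chains satisfying (1),
$$D^\star(I^n,\mu_n)\le D^\star(I^0,\mu)+2nb^{-\lfloor (q-t)/2\rfloor}. \tag{2}$$
The last term tends to zero when $n=o(L^{1/2})$.

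L'Ecuyer, Lécot and Tuffin [LLT08] randomized the method, which is now called Array-RQMC. For real states and a fixed horizon, under variation assumptions, they obtained a worst-case error $O(L^{-1/2})$ and, with stratified points, a variance $O(L^{-3/2})$. Multidimensional states are treated in [ELLN10, GC15], variance rates for scrambled nets are proved in [DDPZ26], and [HO26] gives a recent account of the theory.

The bounds of [LLT08, DDPZ26] contain one term per step, weighted by products of the constants that play the role of the right-hand side of (1). They are stable in time when these constants stay below some $\rho<1$ (see [DDPZ26, Remark 3.7]), a condition that already fails for random walks on $\mathbb Z$. Gerber [Ger25] proved a time-uniform bound for a particular linear Gaussian filtering model. Under (1) alone, we know of no earlier improvement of the factor $n$ in (2).

To state our results, put
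$$\varepsilon(n,h):=\min\{1,\,n^{3/4}h^{1/2}\},\qquad 
\omega(n,h):=\varepsilon(n,h)\,\min\Big\{n,\ 1+\log\frac1{\varepsilon(n,h)}\Big\}^{1/4}.$$
We prove that, under (1), the last term of (2) can be replaced by $C\omega(n,h)$, and by $C\varepsilon(n,h)$ for monotone chains. Here $C$ depends only on $b$. For fixed $b,t$ and all $n\ge2$, the first bound is optimal up to a constant among possibly inhomogeneous chains satisfying (1), and the second is optimal among homogeneous monotone chains. Thus, with an exact initial sample, the worst-case error tends to zero if and only if $n=o(L^{2/3})$. A small fixed accuracy requires of the order of $n^{3/2}$ paths, where (2) asks for $n^2$.

The idea is that a transition can create a large error on a set only if it blurs the indicator of that set, and the total amount of blurring is limited. We measure it by following random level sets backwards in time. These are a form of the evolving sets of Morris and Peres [MP05], related to the dual processes of [DF90]; for monotone chains they reduce to Siegmund's dual [Sie76]. Counting the cells cut by a graph is a standard way to bound the error of a net [Lec96]. The lower bound uses the classical adversary argument in which a monotone staircase is changed on unsampled cells (compare [Pap93]).

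Section 2 describes the method and Section 3 proves the upper bounds. Section 4 constructs the worst-case examples, Section 5 treats scrambled nets, and Section 6 lists what remains open.

## 2 The Method

Step $m$ uses a set $X^m$ of $L$ points $(x^m_\ell,y^m_\ell)\in[0,1)^2$ such that
$$\ell/L\le x^m_\ell<(\ell+1)/L,\qquad 0\le \ell<L. \tag{3}$$
If $E$ has no least element, we assume $y_\ell^m\neq0$ and disregard the line $y=0$ throughout. We call these point sets *admissible* if, in addition, each is a $(t,q,2)$-net in base $b$. The consecutive blocks of a $(t,2)$-sequence used in [LT04] are admissible.

Let $j_m(i,y)$ be the state $j$ for which $\sum_{k<j}p_m(i,k)\le y<\sum_{k\le j}p_m(i,k)$. Then
$$j_m(i,y)<k\iff y<P_ms_k(i). \tag{4}$$
Starting from a family $I^0$ of $L$ states, one passes from $I^m$ to $I^{m+1}$ as follows.

- *Sorting.* Label the states so that $i^m_0\le\dots\le i^m_{L-1}$.
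- *Transition.* Replace $i^m_\ell$ by $j_m(i^m_\ell,y^m_\ell)$ for each $\ell$.

Let $\widehat\mu_m$ be the empirical distribution of $I^m$, and let $\Delta_m:=\widehat\mu_m-\mu_m$. The function $i^m(x):=i^m_{\lfloor Lx\rfloor}$ is nondecreasing and carries Lebesgue measure on $[0,1)$ to $\widehat\mu_m$. Write $D(g;X)$ for the average of $g$ over $X$ minus its integral over $[0,1)^2$. By (3), the error made at step $m$ on a bounded sequence $u$ is
$$e_m(u):=\widehat\mu_{m+1}u-\widehat\mu_mP_mu=D(g;X^m),\qquad g(x,y):=u\big(j_m(i^m(x),y)\big), \tag{5}$$
and
$$\Delta_{m+1}u=\Delta_mP_mu+e_m(u). \tag{6}$$
When $u=1_S$ we write $e_m(S)$ and $\Delta_m(S)$.

A sequence of bounded variation can be written as
$$u=\text{const}-\sum_{i\in E'}\big(u(i+1)-u(i)\big)s_{i+1}. \tag{7}$$
Hence $|\Delta_mu|\le V(u)D^\star(I^m,\mu_m)$, and discrepancy bounds give error bounds for expectations.

## 3 Convergence

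In this section (1) holds and the point sets are admissible. The letters $C$ and $C_1$ denote constants depending only on $b$; the value of $C$ may change from line to line.

### 3.1 One transition

Fix $m$, and write $P$, $j$, $i(x)$, $\nu$ for $P_m$, $j_m$, $i^m(x)$, $\widehat\mu_m$. Let $S\subset E$ be such that $N:=V(1_S)$ satisfies $1\le N<\infty$. The set
$$\partial S:=\{i+1: i\in E',\ 1_S(i+1)\ne1_S(i)\}$$
has $N$ elements. Put
$$f:=P1_S,\qquad w_i:=\sum_{k\in\partial S}|Ps_k(i+1)-Ps_k(i)|\quad(i\in E').$$
By (7) and (1),
$$|f(i+1)-f(i)|\le w_i,\qquad \sum_{i\in E'} w_i\le N. \tag{8}$$

For $0<\tau<1$ let $S(\tau):=\{i:f(i)>\tau\}$ and $N(\tau):=V(1_{S(\tau)})$. Let $\Omega_i$ be the interval with endpoints $f(i)$ and $f(i+1)$, closed on the left and open on the right. Then $N(\tau)=\sum_i1_{\Omega_i}(\tau)$, and
$$\int_0^11_{S(\tau)}\,d\tau=f,\qquad \int_0^1N(\tau)\,d\tau=V(f)\le N. \tag{9}$$
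We measure the blurring of $S$ by the number $\gamma\in[0,1]$ defined by
$$\gamma^2:=\int_0^1G(\tau)^2d\tau,\qquad 
G(\tau):=\min\Big\{1,\ \Big|\frac{N(\tau)}N-1\Big|+\big|\nu(S(\tau))-\nu f\big|\Big\}.$$
Finally, let $A:=\{(x,y):j(i(x),y)\in S\}$. A rectangle is called *cut* if it meets both $A$ and its complement.

**Lemma 1** *Suppose that $1\le N\le h^{-1/2}$. There is a partition of $[0,1)^2$ into elementary intervals of area $h$, depending only on $b$, $h$, $P$, $\nu$ and $S$, in which the cut intervals have total area at most*
$$B:=C_1N\big(h^{1/2}\gamma^{1/2}+N^{1/3}h^{2/3}\big).$$
*Consequently $|e_m(S)|\le B$.*

*Proof.* Let $M$ be the largest power of $b$ not exceeding $(N/h)^{1/3}$. Since $N\le (N/h)^{1/3}\le h^{-1/2}$, we have $N\le bM$ and $1\le M\le1/h$. Divide $[0,1)$ into $M$ equal intervals, called *blocks*. For any interval $J\subset[0,1)$ let
$$E_J:=\Big\{i:\min_{x\in J}i(x)\le i<\max_{x\in J}i(x)\Big\},\qquad w_J:=\sum_{i\in E_J}w_i .$$
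Because the states are sorted, disjoint intervals $J$ have disjoint sets $E_J$.

*The partition.* Let $J$ be a block and let $\delta\in[h,1/M]$ be an integer power of $b$. Divide $J\times[0,1)$ into elementary intervals of width $\delta$ and height $h/\delta$. By (4) and (7), one of them can be cut only if, for some $k\in\partial S$, the indicator of $\{y<Ps_k(i(x))\}$ is not constant on it. For a given $k$, in a column with base $J'$, such intervals have total area at most
$$\delta\sum_{i\in E_{J'}}|Ps_k(i+1)-Ps_k(i)|+2h.$$
Summing over $k$ and over the $1/(M\delta)$ columns gives at most $\delta w_J+2Nh/(M\delta)$.

Take for $\delta$ the largest integer power of $b$ not exceeding $\min\{1/M,(Nh/(Mw_J))^{1/2}\}$, with $\delta=1/M$ if $w_J=0$. This minimum is at least $h$, because $w_J\le N$ and $M\le 1/h$. Hence $\delta\ge h$. With this choice in each block, the total cut area is at most
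$$(1+2b)\Big(\frac{Nh}M\Big)^{1/2}\sum_Jw_J^{1/2}+2bNMh, \tag{10}$$
where the sum is over the blocks.

*Splitting the weights.* Put $\theta(\tau):=\min\{1,N/N(\tau)\}$, with $\theta(\tau)=1$ if $N(\tau)=0$, and let
$$a_i:=\int_{\Omega_i}\theta(\tau)\,d\tau,\qquad a_J:=\sum_{i\in E_J}a_i.$$
By (8) we have $a_i\le w_i$ and
$$\sum_i(w_i-a_i)\le N-\int_0^1\min\{N,N(\tau)\}\,d\tau\le N\int_0^1G(\tau)\,d\tau\le N\gamma .$$
The Cauchy–Schwarz inequality gives
$$\sum_J(w_J-a_J)^{1/2}\le(MN\gamma)^{1/2}. \tag{11}$$

Let $r_J$ be the supremum of $\min\{\tau,1-\tau\}$ over $\tau\in\bigcup_{i\in E_J}\Omega_i$, with $r_J=0$ if this union is empty. If $r_J=0$ then $a_J=0$. Since $\theta(\tau)N(\tau)\le N$,
$$\sum_{J:\,r_J>0}a_Jr_J^{-3/4}\le N\int_0^1\min\{\tau,1-\tau\}^{-3/4}d\tau\le 8N. \tag{12}$$

*Counting blocks.* Let $0<\tau<1/2$ and suppose $r_J>\tau$. Consider all states from $\min_Ji(x)$ to $\max_Ji(x)$ inclusive. One of them lies in $S(\tau)$ and one lies outside $S(1-\tau)$. So there are two cases.

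- All these states lie in $S(\tau)\setminus S(1-\tau)$. This happens for at most $M\big(\nu(S(\tau))-\nu(S(1-\tau))\big)$ blocks.
- One of $1_{S(\tau)}$ and $1_{S(1-\tau)}$ jumps between $i$ and $i+1$ for some $i\in E_J$. This happens for at most $N(\tau)+N(1-\tau)$ blocks.

Using $N\le bM$, we obtain
$$\#\{J:r_J>\tau\}\le bM\big(G(\tau)+G(1-\tau)\big)+2N.$$
(If one of the two values of $G$ equals 1, this holds because there are only $M$ blocks.) As $\tau^{-1/4}$ is square integrable,
$$\sum_Jr_J^{3/4}=\frac34\int_0^{1/2}\tau^{-1/4}\,\#\{J:r_J>\tau\}\,d\tau\le C(M\gamma+N).$$
With (12) and the Cauchy–Schwarz inequality, this yields $\sum_Ja_J^{1/2}\le C\big(N(M\gamma+N)\big)^{1/2}$. By (11), the same bound holds for $\sum_Jw_J^{1/2}$. Hence (10) is at most
$$CN\Big((h\gamma)^{1/2}+(hN/M)^{1/2}+Mh\Big).$$
By the choice of $M$, the last two terms in the parentheses are at most $CN^{1/3}h^{2/3}$.

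Finally, $e_m(S)=D(1_A;X^m)$ by (5). Each interval of the partition contains a fraction $h$ of the points. It contributes zero if it is not cut, and at most $h$ in absolute value otherwise. □

### 3.2 A potential function

The next lemma limits the total blurring. Let $\Lambda\ge1$. For $0<v\le2\Lambda$ and $0\le z\le1$ define
$$\Phi(v,z):=v\Big(1+\log\frac{2\Lambda}v+\frac{z(1-z)}{16}\Big).$$
Put $\Phi(0,z):=0$, and $\Phi(v,z):=\Phi(2\Lambda,z)$ for $v>2\Lambda$. Then $\Phi\ge0$.

**Lemma 2** *With the notation of Section 3.1, if $1\le N\le\Lambda$ then*
$$\int_0^1\Phi\big(N(\tau),\nu(S(\tau))\big)\,d\tau\le\Phi(N,\nu f)-\frac{N\gamma^2}{40}.$$

*Proof.* Put $z:=\nu f$, $r:=\min\{N(\tau),2\Lambda\}/N$ and $d:=\nu(S(\tau))-z$. Direct expansion gives
$$\Phi(Nr,z+d)=\Phi(N,z)+N(r-1)\Big(\log\frac{2\Lambda}N+\frac{z(1-z)}{16}\Big)+\frac{N(1-2z)d}{16}-N\Theta,$$
where, with $0\log 0=0$,
$$\Theta:=r\log r-r+1-\frac{(r-1)(1-2z)d}{16}+\frac{rd^2}{16}.$$
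By (9), $\int(r-1)\,d\tau\le0$ and $\int d\,d\tau=0$. The coefficient of $r-1$ in the expansion is nonnegative. It therefore suffices to show that $\Theta\ge G(\tau)^2/40$.

Let $a:=|r-1|$. Since $|d|\le1$, we have $rd^2\ge d^2-a|d|$, and so
$$\Theta\ge r\log r-r+1-\frac{a|d|}8+\frac{d^2}{16}.$$
If $r<2$, then $r=N(\tau)/N$, and Taylor's formula gives $r\log r-r+1\ge a^2/4$. From $a|d|/8\le a^2/8+d^2/32$ we get
$$\Theta\ge\frac{a^2}8+\frac{d^2}{32}\ge\frac{(a+|d|)^2}{40}\ge\frac{G(\tau)^2}{40}.$$
If $r\ge2$, convexity gives $r\log r-r+1\ge a(2\log2-1)\ge a/4$. Then $\Theta\ge a/8\ge1/8$. □

### 3.3 The error after $n$ steps

**Proposition 1** *If the chain satisfies (1) and the point sets are admissible, then for all $n\ge1$*
$$D^\star(I^n,\mu_n)\le D^\star(I^0,\mu)+C\,\omega(n,h).$$
*If all the $P_m$ are monotone, then*
$$D^\star(I^n,\mu_n)\le D^\star(I^0,\mu)+C\,\varepsilon(n,h).$$
*The constant $C$ depends only on $b$.*

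*Proof.* Write $\varepsilon=\varepsilon(n,h)$. Both claims are trivial if $\varepsilon=1$, so assume $\varepsilon=n^{3/4}h^{1/2}<1$. Take $\Lambda:=1/\varepsilon$ for the first claim and $\Lambda:=1$ for the second. In both cases $\Lambda\varepsilon\le1$ and $1\le\Lambda\le h^{-1/2}$.

Fix $k\in E$. Let $U_0,\dots,U_{n-1}$ be independent and uniform on $(0,1)$, and let $\mathbb E$ denote expectation over these auxiliary variables. Define, backwards in time,
$$S_n:=\{i\in E:i<k\},\qquad S_m:=\{i\in E:P_m1_{S_{m+1}}(i)>U_m\},\qquad N_m:=V(1_{S_m}).$$
By (9), $N_n,N_{n-1},\dots,N_0$ is a nonnegative supermartingale, and $N_n\le1$.

Let $T$ be the largest $m$ with $N_m>\Lambda$, or $T=0$ if there is none. For $0\le m<n$ let $\chi_m$ be the indicator of
$$\{T\le m\}=\{N_{m+1}\le\Lambda,\dots,N_n\le\Lambda\}.$$
This event is determined by $U_{m+1},\dots,U_{n-1}$. Optional stopping and Markov's inequality give
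$$\mathbb E N_T\le1,\qquad \mathbb E[\chi_mN_{m+1}]\le1,\qquad \mathbb P(T>0)\le\varepsilon. \tag{13}$$
In the monotone case the last inequality holds for a different reason: every $1_{S_m}$ is nonincreasing, so $N_m\le1$ and $T=0$.

By (6) and (9), the conditional expectation of $\Delta_m(S_m)$ given $U_{m+1},\dots,U_{n-1}$ is $\Delta_{m+1}(S_{m+1})-e_m(S_{m+1})$. Multiplying by $\chi_m$ and summing, we obtain
$$\Delta_ns_k=\mathbb E\,\Delta_T(S_T)+\mathbb E\sum_{m<n}\chi_m\,e_m(S_{m+1}). \tag{14}$$

When $\chi_m=1$, let $\gamma_m$ and $B_m$ be the quantities of Section 3.1 for step $m$ and the set $S_{m+1}$. If $N_{m+1}=0$, then $S_m=S_{m+1}$ is $\emptyset$ or $E$. We then put $\gamma_m=B_m=0$, and the conclusions of both lemmas hold trivially. Define
$$\mathcal B:=\mathbb E\sum_{m<n}\chi_mB_m,\qquad \Gamma:=\mathbb E\sum_{m<n}\chi_mN_{m+1}\gamma_m^2\le n .$$
We have $|\Delta_0(S_0)|\le N_0D^\star(I^0,\mu)$ and $|\Delta_T(S_T)|\le1$. So (13), (14) and Lemma 1 imply
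$$|\Delta_ns_k|\le D^\star(I^0,\mu)+\varepsilon+\mathcal B. \tag{15}$$

We now bound $\mathcal B$ and $\Gamma$ in terms of each other. By Hölder's inequality and (13),
$$\mathbb E\sum_{m<n}\chi_mN_{m+1}\gamma_m^{1/2}\le n^{3/4}\Gamma^{1/4}.$$
Moreover, $h^{2/3}\,\mathbb E\sum_{m<n}\chi_mN_{m+1}^{4/3}\le nh^{2/3}\Lambda^{1/3}=\varepsilon^{4/3}\Lambda^{1/3}\le\varepsilon$. Therefore
$$\mathcal B\le C_1\varepsilon\,(\Gamma^{1/4}+1). \tag{16}$$

For the other direction put $\Phi_m:=\Phi(N_m,\widehat\mu_m(S_m))$, and suppose $\chi_m=1$. The numbers $\widehat\mu_mP_m1_{S_{m+1}}$ and $\widehat\mu_{m+1}(S_{m+1})$ differ by at most $B_m$, and $\Phi(N_{m+1},\cdot)$ has Lipschitz constant at most $\Lambda$. Lemma 2 therefore gives
$$\mathbb E[\Phi_m\mid U_{m+1},\dots,U_{n-1}]\le\Phi_{m+1}+\Lambda B_m-\frac{N_{m+1}\gamma_m^2}{40}.$$
Multiply by $\chi_m$, sum over $m$, and use $\Phi_T\ge0$ and $\Phi_n\le2+\log\Lambda$. With (16) and $\Lambda\varepsilon\le1$, this gives
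$$\frac\Gamma{40}\le2+\log\Lambda+\Lambda\mathcal B\le2+\log\Lambda+C_1(\Gamma^{1/4}+1).$$
As $\Gamma$ is finite, it follows that $\Gamma\le C(1+\log\Lambda)$. We also know that $\Gamma\le n$. Substituting in (16),
$$\mathcal B\le C\varepsilon\min\{n,\,1+\log\Lambda\}^{1/4}. \tag{17}$$
Both claims follow from (15) and (17), since $k$ was arbitrary. □

## 4 Worst-Case Examples

We shall build two chains that produce the same simulated states but have different distributions at time $n$. It is convenient to let the finite ordered state space change from step to step. We remove this freedom at the end.

### 4.1 Folded state spaces

For a finite ordered set $W$ and an integer $Q\ge1$, let $W^{[Q]}:=\{0,\dots,Q-1\}\times W$. Its elements $(r,w)$ are ordered first by the *copy index* $r$. Within a copy they are ordered by increasing $w$ if $r$ is even, and by decreasing $w$ if $r$ is odd.

**Lemma 3** *Let $\pi_{r,r'}$, for $0\le r<Q$ and $0\le r'<Q'$, be monotone stochastic matrices from $W$ to $W'$. The matrix $P$ from $W^{[Q]}$ to $W'^{[Q']}$ with entries $\pi_{r,r'}(w,w')/Q'$ satisfies $V(Ps_k)\le Q/Q'$ for all $k$.*

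*Proof.* If $k$ lies in copy $r'$, then $Q'Ps_k(r,w)=r'+\pi_{r,r'}(w,W_k)$, where $W_k$ is an initial or a final segment of $W'$. The last term takes values in $[0,1]$ and is monotone in $w$, in the same direction for all $r$. Along $W^{[Q]}$ it thus consists of $Q$ monotone runs of alternating directions. Extend each run so that its end values are 0 and 1. This does not decrease the variation, and the resulting variation is $Q$. □

### 4.2 The lower bound

**Proposition 2** *There is an absolute constant $c>0$ with the following property. Let $L\ge1$, $n\ge2$, and let the numbers $y^m_\ell\in[0,1)$ be arbitrary. Then there exist chains on finite state spaces, with $\mu=\widehat\mu_0$ a point mass, as follows:*

(a) *a homogeneous monotone chain with $D^\star(I^n,\mu_n)\ge c\,\varepsilon(n,1/L)$;*

(b) *a possibly inhomogeneous chain satisfying (1) with $D^\star(I^n,\mu_n)\ge c\,\omega(n,1/L)$.*

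*Proof.* Let $H,K\ge1$ be integers such that
$$4^{H-1}K^3\le L,\qquad 2HK^2\le n. \tag{18}$$
We first construct a chain satisfying (1), monotone if $H=1$, for which
$$D^\star(I^n,\mu_n)\ge2^{-14}HK^{3/2}L^{-1/2}. \tag{19}$$

*The transitions.* Call the elements of $Z:=\{-3K,\dots,3K\}$ *sites*, and call a site *interior* if $|z|<3K$. Time is divided into $H$ phases, with $Q=2^{H-1},\dots,2,1$ in this order. A phase consists of $K^2$ rounds of two steps. After the last phase, identity matrices are used until time $n$.

In the phase with parameter $Q$ put
$$R:=2\Big\lceil\frac{(L/K)^{1/2}}Q\Big\rceil,\qquad \eta:=\frac1{16R}.$$
By (18), $(L/K)^{1/2}/Q\ge K\ge1$. Hence
$$Q^2R^2\ge\frac{4L}K,\qquad \frac{Q(K/L)^{1/2}}{64}\le\eta\le\frac1{32K}. \tag{20}$$
Let $\Xi:=\{-R,\dots,-1,1,\dots,R\}$, and order $Z\times\Xi$ lexicographically.

The first step of a round goes from $Z^{[Q]}$ to $(Z\times\Xi)^{[Q]}$. It keeps the site, and draws a new copy index and a mark $\xi\in\Xi$ independently and uniformly. It satisfies (1) by Lemma 3.

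In the first round of a phase this step is modified. The site is kept with probability $1/2$, and otherwise it is redrawn uniformly from $\{-K,\dots,K\}$. In the first phase the modified step starts from a one-point space with site 0, so it is monotone. In later phases it starts from $Z^{[2Q]}$. It is then the average of a matrix with $V(Ps_k)\le2$, by Lemma 3, and a matrix with identical rows. So it satisfies (1).

The second step of a round goes from $(Z\times\Xi)^{[Q]}$ to $Z^{[Q]}$. From $(r,z,\xi)$, draw the new copy index $r'$ uniformly. If $|z|=3K$, keep the site. Otherwise move it to $z+\operatorname{sign}\xi$ with probability
$$\psi:=\frac{a+|\xi|+\beta(z,\xi,r,r')}{4R},$$
and keep it with probability $1-\psi$. The integer $a\in\{0,\dots,R-1\}$ and the function $\beta$, with values in $\{0,1\}$, will be chosen for each round. We always take $\beta=0$ when $\xi<0$.

For fixed $r,r'$ this defines a monotone matrix from $Z\times\Xi$ to $Z$. Indeed, within a site, $\psi$ is nondecreasing in $|\xi|$ on either side of zero. Also, the last state of site $z$ and the first state of site $z+1$ both move into $\{z,z+1\}$. Since $\psi\le1/2$, they reach $z+1$ with probabilities at most $1/2$ and at least $1/2$, respectively. Lemma 3 now gives (1). If $H=1$, then $Q=1$ and all steps are monotone.

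*Two chains with the same simulation.* The *reference chain* has $\beta\equiv0$. The *perturbed chain* has the same values of $a$ and the functions $\beta$ defined below. We proceed round by round, assuming that the simulated states of the two chains agree before the second step of the current round.

Consider a simulated path at $(r,z,\xi)$, with $z$ interior and $\xi>0$, driven by the number $y$. Its new copy index is $r'=\lfloor Qy\rfloor$. Its site moves if and only if
$$Qy-r'\ge1-\psi\quad(r'\text{ even}),\qquad\qquad Qy-r'<\psi\quad(r'\text{ odd}).$$
Thus there is at most one value of $a$ for which the outcome depends on $\beta$, and it then depends only on $\beta(z,\xi,r,r')$. The other paths are not affected by $\beta$.

We can therefore choose $a$ so that at most $L/R$ paths have an outcome depending on $\beta$. Call their quadruples $(z,\xi,r,r')$ *blocked*. Each site has $Q^2R$ quadruples with $\xi>0$. Call an interior site *active* if at most half of them are blocked. By (20), the number of interior sites that are not active is at most
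$$\frac{2L}{Q^2R^2}\le\frac K2. \tag{21}$$
At each active site set $\beta=1$ on exactly $Q^2R/2$ unblocked quadruples with $\xi>0$. Set $\beta=0$ elsewhere. The simulated states of the two chains then agree after this round. By induction, both chains give the same $I^n$.

*The true distributions.* Under either chain, the variables $r,\xi,r'$ of a round are uniform, independent, and independent of the earlier sites. Within a phase the site is therefore a Markov chain, absorbed at $\pm3K$. In the reference chain an interior site moves up or down with the same probability
$$p=\frac1{2R}\sum_{\xi=1}^R\frac{a+\xi}{4R}\ge\frac1{16},$$
which depends only on the round. In the perturbed chain the upward probability at an active site is larger by
$$\frac{Q^2R/2}{2Q^2R}\cdot\frac1{4R}=\eta .$$
The downward probability is unchanged, and the probability of staying is still at least $1/2$.

Fix a phase, and condition on the site being redrawn at its start. Let $\mathbb P^0$ and $\mathbb P^1$ be the resulting laws of the site trajectory during the phase, for the reference and the perturbed chain. Let $F$ be the event that, in a given round, the site is active just before the second step.

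Under $\mathbb P^0$ the site coincides, until absorption, with a walk on $\mathbb Z$ that starts uniformly on $\{-K,\dots,K\}$ and has independent symmetric increments in $\{-1,0,1\}$. This walk gives each point probability at most $1/(2K)$. By Kolmogorov's inequality, it reaches $\pm3K$ during the phase with probability at most $K^2/(2K)^2=1/4$. With (21), this gives $\mathbb P^0(F)\ge1/2$.

If $\pi^0$ and $\pi^1$ are the laws of the next site from a given site under the two chains, then
$$\sum_z\frac{\pi^0(z)^2}{\pi^1(z)}=1+\sum_z\frac{(\pi^0(z)-\pi^1(z))^2}{\pi^1(z)}\le1+16\eta^2+2\eta^2,$$
the sums being over their common support. The Cauchy–Schwarz inequality over trajectories $\zeta$, followed by (20), gives
$$\frac14\le\mathbb P^0(F)^2\le\mathbb P^1(F)\sum_\zeta\frac{\mathbb P^0(\zeta)^2}{\mathbb P^1(\zeta)}\le\mathbb P^1(F)\,(1+18\eta^2)^{K^2}\le2\,\mathbb P^1(F).$$
Removing the conditioning, we find that in every round the perturbed chain is at an active site with probability at least $1/16$.

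The mean site of the reference chain is always 0. In the perturbed chain, the second steps of the phase with parameter $Q$ raise the mean site by at least
$$K^2\eta/16\ge2^{-10}QK^{5/2}L^{-1/2}.$$
The mean is halved at the start of each of the $\log_2Q$ later phases. The final mean is thus at least $2^{-10}HK^{5/2}L^{-1/2}$.

The final state space is $Z$, on which $z\mapsto z$ has variation $6K$. By (7), the two final distributions differ on some $s_k$ by at least $2^{-10}HK^{3/2}L^{-1/2}/6$. As $I^n$ is the same for both chains, one of them satisfies (19).

*Proof of* (a). Take $H=1$ and $K=\lfloor\min\{(n/2)^{1/2},L^{1/3}\}\rfloor$. Then (18) holds, and the right-hand side of (19) is at least $c\,\varepsilon(n,1/L)$.

Let $E_0,\dots,E_n$ be disjoint copies of the successive state spaces, and order their union $E$ by $E_0<E_1<\dots<E_n$. Let $P$ act from $E_m$ to $E_{m+1}$ as $P_m$, and let it send all of $E_n$ to the largest state. This single matrix is monotone. It reproduces the distributions and the simulation up to time $n$.

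*Proof of* (b). Put $\varepsilon:=\varepsilon(n,1/L)$. If $\varepsilon=1$, use (a). Otherwise take
$$H:=\min\big\{\lfloor n/2\rfloor,\ 1+\lfloor\log_2(1/\varepsilon)\rfloor\big\},\qquad K:=\big\lfloor(n/(2H))^{1/2}\big\rfloor .$$
Then $4^{H-1}K^3\le\varepsilon^{-2}n^{3/2}=L$, so (18) holds. The right-hand side of (19) is at least a constant times $H^{1/4}\varepsilon$, hence at least $c\,\omega(n,1/L)$.

To obtain one state space, identify the successive spaces with initial segments of a finite interval of $\mathbb Z$. Extend each matrix by zero columns and by repeating its last row. This preserves (1), the distributions and the simulation. □

For fixed $b$ and $t$, replacing $h=b^t/L$ by $1/L$ changes $\varepsilon$ and $\omega$ by bounded factors. Propositions 1 and 2 therefore give the following result.

**Corollary 1** *Fix $b$ and $t$, let $n\ge2$, and take any admissible point sets. Consider chains with $\mu=\widehat\mu_0$. Up to factors depending only on $b$ and $t$, the supremum of $D^\star(I^n,\mu_n)$ equals $\min\{1,n^{3/4}L^{-1/2}\}$ over homogeneous monotone chains, and $\omega(n,1/L)$ over possibly inhomogeneous chains satisfying (1). Over homogeneous chains satisfying (1) it lies between these two orders. In each of the three classes, it tends to zero as $L\to\infty$ if and only if $n=o(L^{2/3})$.*

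## 5 Scrambled Nets

Now let $I^0$ be deterministic, and let $X^0,X^1,\dots$ be independent nested uniform scramblings of admissible point sets. They are almost surely admissible. We use the following result of Owen [Owe98]. If $X$ is a scrambled $(t,q,2)$-net in base $b$ and $g\in L^2([0,1)^2)$, then $D(g;X)$ has mean zero and
$$\operatorname{Var}D(g;X)\le\Big(\frac{b+1}{b-1}\Big)^2h\int g^2\le9h\int g^2. \tag{22}$$
Adding one-step variances of order $h^{3/2}$ gives a bound $O(nL^{-3/2})$. The next corollary replaces $n$ by $n^{3/4}$, up to the logarithmic factor of Proposition 1.

**Corollary 2** *In this setting, if (1) holds and $V(u)<\infty$, then for all $n\ge1$*
$$\operatorname{Var}(\widehat\mu_nu)\le C\,V(u)^2\,h\,\omega(n,h),$$
*where $C$ depends only on $b$. If all the $P_m$ are monotone, $\omega(n,h)$ can be replaced by $\varepsilon(n,h)$.*

*Proof.* The variance does not involve $\mu$, so we may take $\mu=\widehat\mu_0$. Write $\mathbb E_X$ and $\|\cdot\|$ for the expectation and the $L^2$ norm over the scramblings. By (5), errors $e_m(v)$ on deterministic bounded sequences $v$ have conditional mean zero given $X^0,\dots,X^{m-1}$. Hence errors at different steps are orthogonal, and $\mathbb E_X\widehat\mu_m=\mu_m$. By (7) and Minkowski's inequality, it suffices to treat $u=s_k$.

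We first show that
$$\|\Delta_m(S)\|^2\le9h\quad\text{for all } m \text{ and all } S\subset E. \tag{23}$$
Put $v_m:=1_S$ and $v_r:=P_rv_{r+1}$ for $r<m$. By (6), $\Delta_m(S)=\sum_{r<m}e_r(v_{r+1})$. By (3) and (5), $e_r(v_{r+1})=D(g_r;X^r)$, where
$$g_r(x,y):=v_{r+1}\big(j_r(i^r(x),y)\big)-v_r(i^r(x)).$$
Now $\mathbb E_X\int g_r^2=\mu_{r+1}(v_{r+1}^2)-\mu_r(v_r^2)$. These terms telescope to at most 1, so (22) gives (23). This settles the case $\varepsilon=\varepsilon(n,h)=1$.

If $\varepsilon<1$, we use (14). The sets $S_m$ and the time $T$ do not depend on the points. Since $\Delta_0=0$, (13) and (23) give
$$\|\mathbb E\,\Delta_T(S_T)\|\le3h^{1/2}\varepsilon .$$
Next fix $U_0,\dots,U_{n-1}$, and suppose $\chi_m=1$. Then $e_m(S_{m+1})=D(g;X^m)$, where $g$ is the indicator of the part of $A$ lying in the cut intervals of Lemma 1. This function is determined before $X^m$ is drawn, and $\int g^2\le B_m$. Jensen's inequality, orthogonality and (22) yield
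$$\Big\|\mathbb E\sum_{m<n}\chi_me_m(S_{m+1})\Big\|^2\le9h\,\mathbb E_X\mathcal B .$$
Thus $\|\Delta_ns_k\|^2\le18h(\varepsilon^2+\mathbb E_X\mathcal B)$. The bound (17) holds for almost every realization of the points, and the result follows. □

## 6 Conclusions

Under the variation condition of [LT04], the worst-case error of sorted QMC simulation grows like the $3/4$ power of the number of steps, up to a logarithmic factor. It reaches constant size at horizons of order $L^{2/3}$. We have found its exact order for monotone chains and for time-dependent chains satisfying (1). No other deterministic choice of points improves these orders.

Two questions remain open. We do not know whether the logarithmic factor is needed for homogeneous chains that satisfy (1) but are not monotone. We also have no lower bound matching Corollary 2, and we do not claim that its dependence on $n$ is optimal. Finally, the chains of Section 4 depend on $n$, $L$ and the points. They do not rule out the faster convergence in $L$ that [LT04] observed for fixed small models.

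## References

[DDPZ26] Du, J., Dick, J., Pan, Z., Zhu, H. (2026) Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431

[DF90] Diaconis, P., Fill, J.A. (1990) Strong stationary times via a new form of duality. Ann. Probab. **18**, 1483–1522

[ELLN10] El Haddad, R., Lécot, C., L'Ecuyer, P., Nassif, N. (2010) Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space. Math. Comput. Simul. **81**, 560–567

[GC15] Gerber, M., Chopin, N. (2015) Sequential quasi Monte Carlo. J. R. Stat. Soc. Ser. B **77**, 509–579

[Ger25] Gerber, M. (2025) Safety of particle filters: Some results on the time evolution of particle filter estimates. arXiv:2503.21334

[HO26] Ho, V.N.P., Owen, A.B. (2026) Walk on spheres and Array-RQMC. arXiv:2605.12844

[Lec96] Lécot, C. (1996) Error bounds for quasi-Monte Carlo integration with nets. Math. Comp. **65**, 179–187

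[LLT08] L'Ecuyer, P., Lécot, C., Tuffin, B. (2008) A randomized quasi-Monte Carlo simulation method for Markov chains. Oper. Res. **56**, 958–975

[LT04] Lécot, C., Tuffin, B. (2004) Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In Niederreiter, H. (Ed.) Monte Carlo and Quasi-Monte Carlo Methods 2002, Springer, Berlin, 329–343

[MP05] Morris, B., Peres, Y. (2005) Evolving sets, mixing and heat kernel bounds. Probab. Theory Related Fields **133**, 245–266

[Nie92] Niederreiter, H. (1992) Random Number Generation and Quasi-Monte Carlo Methods. SIAM, Philadelphia

[Owe98] Owen, A.B. (1998) Scrambling Sobol' and Niederreiter–Xing points. J. Complexity **14**, 466–489

[Pap93] Papageorgiou, A. (1993) Integration of monotone functions of several variables. J. Complexity **9**, 252–268

[Sie76] Siegmund, D. (1976) The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Probab. **4**, 914–924
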